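\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1}:}
\begin{document}
\title{Referral Mechanisms for Crowdfunding with Network-Independent Guarantees in Every Correlated Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Referrals let a crowdfunding campaign reach people who value a public project but have not heard of it. Chandra, Gujar and Narahari stated that their referral mechanism funds a project of cost $h^0$ in pure equilibrium once the total value $\vartheta_N$ exceeds $h^0+B+nd\sigma$. Here $B$ is a refund budget, $\sigma$ caps a referral bonus, and $n,d$ are the size and diameter of the network. We remove the dependence on the network and cover all correlated equilibria. We assume risk-neutral agents, a connected network and free referrals, and analyze the game at each fixed profile of values.

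Within their class of cash-bonus mechanisms we attain the optimal threshold $h^0$, using a discontinuous bonus. We also prove that no fixed lower semicontinuous cash bonus attains any finite threshold, and that the earlier statement fails on a network of two agents. Our main mechanism therefore pays its bonus as a small chance of building the project, at an expected cost to the sponsor of at most $B$. It has continuous payoffs, and withholding a referral never helps. All its correlated equilibria have the same outcome: every agent is reached and, if $\vartheta_N>h^0+B$, the project is built with probability at least $1-\delta/(\vartheta_N-h^0-B)$. The parameters $B,\delta>0$ are arbitrary. In discrete time with public histories and a deadline that lets everyone be reached, a variant funds the project surely in every pure sub-game perfect equilibrium when $\vartheta_N\ge h^0+B$.
\end{abstract}

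\section{Introduction}
Civic crowdfunding asks the beneficiaries of a park, a footbridge or a library to pay for it voluntarily. A campaign with referrals runs as follows:
\begin{enumerate}
\item \emph{A proposal is announced}: A few agents learn of the project and its cost.
\item \emph{Word spreads}: Each informed agent may refer some of his neighbors.
\item \emph{Pledges are made}: Each informed agent names an amount.
\item \emph{The campaign is settled}: If the pledges reach a target, the \emph{provision point}, the project is built. Otherwise they are returned, and a sponsor may pay bonuses.
\end{enumerate}
Without bonuses, it can be an equilibrium that nobody pledges, however valuable the project is \cite{BL}. The Provision Point Mechanism with Refund Bonus (PPR) \cite{Z} removes this equilibrium among the informed agents. The Referral-Embedded Provision Point Mechanisms REPP-R and REPP-S of Chandra, Gujar and Narahari \cite{CGN} aim to do so for the whole network. We give two mechanisms with stronger guarantees: one whose bonus depends on the denominators of the pledges (REPP-D), and one whose bonus is a lottery (REPP-L).

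\section{Problem Statement, Related Work, Our Contributions}
\subsubsection{Problem Statement:}
Theorem~2 of \cite{CGN} states that REPP-R has funded pure Nash equilibria with full referral when
\begin{equation}\label{eq:old}
\vartheta_N>h^0+B+nd\sigma,
\end{equation}
and its proof argues that no pure equilibrium is unfunded. To keep the last term small, the designer must know something about the network that the referrals are meant to discover. We ask for one mechanism that works on all networks and in all equilibria, including those in which agents randomize or correlate their choices.

\subsubsection{Challenges in Combining Referrals and Refunds:}
\begin{enumerate}
\item \textsc{Challenge-1:} An agent who controls access to others can make the campaign fail and collect the bonus for failure (Example~\ref{ex:gate}).
\item \textsc{Challenge-2:} Agents disagree on how to split the cost. This can produce mixed equilibria that usually fail, even when everyone is informed (Example~\ref{ex:mixed}).
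\end{enumerate}

\subsubsection{Related Work in Crowdfunding:}
The closest papers are \cite{CGN} and \cite{Z}. Refund bonuses go back to Tabarrok \cite{T}. Later work treats time-dependent bonuses \cite{CTZ,PPS,DMCG}, negative values \cite{DMCG2}, several projects \cite{DPG} and changing beliefs \cite{DG}. We know of no result in this line that guarantees funding in all mixed or correlated equilibria while the set of participants is chosen strategically. Perturbing a threshold to select an equilibrium is due to Nash \cite{N53}; random thresholds for public goods are studied in \cite{BM,NR}. Morgan \cite{Mo} finances public goods by lotteries with cash prizes, whereas our prize is the project itself.

\subsubsection{Related Work in Referrals and Mechanism Design:}
The power of cut vertices is central to diffusion auctions \cite{Li}. Our payment rule adapts the integral formula of Myerson \cite{My}, and the use of an unlikely event to create strict incentives is familiar from virtual implementation \cite{AM}. Uniqueness of correlated equilibrium is known for linear Cournot games and for classes of concave games \cite{Liu,Ne,Ui}. Our game is not concave, but we borrow from \cite{Ne,Ui} the device of moving each player slightly towards the candidate equilibrium. REPP-D encodes in the pledges an integer game of the kind used in Nash implementation \cite{Ma}, and is open to Jackson's criticism of such games \cite{J}.

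\subsubsection{Our Contributions:}
All results are under the assumptions of Section~\ref{sec:model}.
\begin{enumerate}
\item In the class of mechanisms of \cite{CGN}, REPP-D replaces \eqref{eq:old} by the optimal condition $\vartheta_N>h^0$ and funds the project in every correlated equilibrium (Theorem~\ref{thm:D}). Its bonus is discontinuous. This is unavoidable: no fixed lower semicontinuous cash bonus has any finite threshold (Theorem~\ref{thm:imp}).
\item Our main result (Theorem~\ref{thm:L}) is that REPP-L, whose payoffs are continuous, has a unique correlated equilibrium outcome. Its expected surplus is within $B+\delta$ of the optimum for every network and all values. In exchange, the provision point is slightly random and the sponsor's budget holds in expectation.
\item With a deterministic provision point, REPP-L funds the project surely when $\vartheta_N\ge h^0+B$, in every pure sub-game perfect equilibrium of a discrete-time game with public histories and enough time to reach everyone (Theorem~\ref{thm:seq}).
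\end{enumerate}
Sections~\ref{sec:cash}, \ref{sec:L} and \ref{sec:seq} prove these results in turn.

\section{Notation, Setup, and Assumptions}\label{sec:model}
\subsubsection{Notation:}
A project costs $h^0>0$. The $n$ agents in $N$ are the vertices of a graph, and agent $i$ values the project at $\theta_i>0$. For $S\subseteq N$ let $\vartheta_S=\sum_{i\in S}\theta_i$. A nonempty set $M\subseteq N$ of \emph{seeds} is informed at the start, and $N_i$ denotes the neighbors of $i$ that are not seeds. An \emph{instance} consists of the graph, the seeds and the values. We write $z^+=\max(z,0)$.

A strategy $\psi_i=(x_i,M_i)$ consists of a pledge $x_i\ge0$ and a set $M_i\subseteq N_i$ of referrals.\footnote{Pledges are capped at $h^0$ in \cite{CGN}. Section~\ref{sec:cash} holds with or without this cap.} Until Section~\ref{sec:seq}, strategies are chosen simultaneously. The \emph{reached set} $A$ is the least set that contains $M$ and contains $M_i$ whenever it contains $i$. We put $k=|A|$ and $\chi=\sum_{i\in A}x_i$. An agent outside $A$ pays nothing and his strategy has no effect, but he enjoys the project if it is built. Whether $i\in A$ does not depend on $\psi_i$.

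\textsc{Assumption-1}: Utility $u_i$ is expected value received less expected net payment. \textsc{Assumption-2}: The graph is connected. \textsc{Assumption-3}: Referrals are free and identities cannot be forged. \textsc{Assumption-4}: The mechanism sees only $M$, $A$ and the strategies of reached agents. As in the equilibrium definitions of \cite{CGN,Z}, we analyze the game at each fixed instance, without a prior on values.

\begin{definition}
A \emph{correlated equilibrium} (CE) is a probability distribution on strategy profiles such that $\E\,u_i(\psi)\ge\E\,u_i(\phi(\psi_i),\psi_{-i})$ for every $i$ and every measurable map $\phi$ from his strategies to his strategies.
\end{definition}
Every pure strategy Nash equilibrium (PSNE) and every mixed Nash equilibrium is a CE. In our mechanisms $u_i$ is bounded above and a zero pledge guarantees $u_i\ge0$, so $u_i$ is integrable in every CE.

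\section{Referral-Embedded Mechanisms with Cash Bonuses}\label{sec:cash}
The class considered in \cite{CGN} is the following.
\begin{definition}
In a \emph{cash mechanism}, the project is built exactly when $\chi\ge h^0$, and each $i\in A$ has utility
\[
u_i=\mathcal I_{\chi\ge h^0}\,(\theta_i-x_i)+\mathcal I_{\chi<h^0}\,b_i,
\]
where $\mathcal I$ is an indicator and $b_i\ge0$ is a bounded bonus. The mechanism is \emph{regular} if, for fixed referrals, each $b_i$ is lower semicontinuous in the pledges on $\{\chi<h^0\}$.
\end{definition}
A cash mechanism may also restrict pledges to multiples of a currency unit. It is then regular whatever its bonus rule is.

\subsection{Refund and Referral Bonuses (PPR and REPP-R)}
PPR pays $b_i=Bx_i/\chi$, with $0/0=0$. REPP-R adds a continuous increasing function of the amount pledged by the agents whom $i$ referred; this function vanishes at zero and is bounded by $\sigma$. Both mechanisms are regular.

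\begin{example}\label{ex:gate}
A single seed has value $B/2$, and his one neighbor has a value large enough for \eqref{eq:old}. In REPP-R the seed earns $B$ by pledging $h^0/2$ and referring nobody. He earns at most $B/2$ in any funded profile. So no PSNE is funded, and Theorem~2 of \cite{CGN} needs a further hypothesis.\footnote{We read the printed bound $\min(0,\cdot)$ on pledges as $\max(0,\cdot)$; otherwise the stated set of equilibria is empty. The gap is in Step~0 of that proof: a referral can dilute or cancel the referrer's refund bonus.} The same holds for Theorem~3 there, since REPP-S also pays a lone contributor a positive bonus that does not depend on his value.
\end{example}

\begin{example}\label{ex:mixed}
Let $h^0=1$ and $0<B\le1/10$, and let $N$ consist of two seeds of value $3/4$, so that REPP-R equals PPR. There is a mixed equilibrium that fails with probability above $16/25$ (Appendix~\ref{app:mixed}), although $\vartheta_N>h^0+B$.
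\end{example}

\subsection{A Cash Mechanism with the Optimal Threshold (REPP-D)}
Let $\beta(x)=1/q$ if $x/h^0$ is rational with reduced denominator $q$, and let $\beta(x)=1$ if $x/h^0$ is irrational. REPP-D is the cash mechanism with $b_i=0$ when $k=1$ and
\[
b_i=\frac Bk\Big(1-\frac{\beta(x_i)}2\Big)\min_{j\in A\setminus\{i\}}\beta(x_j)\qquad\text{when }k\ge2 .
\]
The bonuses sum to at most $B$ at every profile.

\begin{theorem}\label{thm:D}
Let $B>0$ and $\vartheta_N>h^0$. Then REPP-D has a PSNE with $M_i=N_i$ for all $i$. In every CE, with probability one, the project is funded and no bonus is paid. If instead $\vartheta_N<h^0$, no CE of any cash mechanism funds the project with probability one.
\end{theorem}
\begin{proof}
Step~1 constructs the PSNE, Steps~2 and~3 exclude failure, and Step~4 proves the last claim.

\step1 For a large prime $q$, round the numbers $q\theta_i/\vartheta_N$ up or down to integers $m_i$ with sum $q$. Let every agent refer $N_i$ and pledge $x_i=h^0m_i/q$. Since $\vartheta_N>h^0$, for large $q$ we have $m_i\ge1$ and $\theta_i-x_i\ge B/q$. If $n\ge2$, then $\beta(x_j)=1/q$ for all $j$. A deviation by $i$ that keeps the project funded needs a pledge of at least $x_i$. Any other deviation earns at most $B/q$. So the profile is a PSNE.

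\step2 Fix a CE and an agent $i$. For a prime $q$, let $i$ keep his referrals and round his pledge up to the nearest element of $\{h^0m/q:1\le m<q\}$, leaving it unchanged if it exceeds them all. His gain is bounded in absolute value by $\theta_i+B+h^0$. Fix a profile and let $q\to\infty$. If $i\in A$, $k\ge2$ and $\chi<h^0$, the project stays unfunded for large $q$, and the gain tends to
\[
\frac B{2k}\,\beta(x_i)\min_{j\in A\setminus\{i\}}\beta(x_j)>0 .
\]
At every other profile the gain tends to zero. By dominated convergence, the event $\{i\in A,\ k\ge2,\ \chi<h^0\}$ has probability zero. This holds for every $i$.

\step3 The event $\{k=1,\ \chi<h^0\}$ can occur only if there is a single seed $i$. It then equals $\{M_i=\emptyset,\ x_i<h^0\}$, which is determined by $\psi_i$, and on it $u_i=0$. If $n\ge2$, switching to $(0,N_i)$ on this event earns either $\theta_i$ or a positive bonus. If $n=1$, pledging $h^0$ earns $\theta_i-h^0>0$. So this event also has probability zero.

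\step4 If $\vartheta_N<h^0$, utilities have a negative sum at every funded profile, while each agent can guarantee zero. \qed
\end{proof}

\noindent\textbf{Explanation:} A large denominator raises an agent's own bonus and shrinks everyone else's. The first effect makes failure unstable, and the second makes it unprofitable to cause failure. The construction depends on pledges of unlimited precision. The next theorem shows that some such irregularity is forced.

\subsection{The Limits of Regular Cash Bonuses}
\begin{theorem}\label{thm:imp}
For every regular cash mechanism and every $\tau>0$, there is an instance on a tree with $\vartheta_N>\tau$ in which either some PSNE is unfunded, or no CE funds the project with probability one.
\end{theorem}
\begin{proof}
Step~1 finds a positive bonus, and Step~2 turns it into a reason to withhold a referral.

\step1 Take a path of $m>2\tau/h^0$ agents, all seeds, each of value $h^0/2$. If zero pledges form a PSNE, we are done. Otherwise some $i$ has a profitable pledge $z$. Funding the project alone gives negative utility, so $z<h^0$ and $b_i(z,\mathbf 0)>0$. By regularity there is $\gamma>0$ such that $z+m\gamma<h^0$ and $b_i(z,\mathbf x_{-i})>\gamma$ whenever all other pledges are at most $\gamma$.

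\step2 Now give every seed the value $\gamma$, and attach to $i$ one uninformed leaf of value $\tau$. Suppose a CE funds the project with probability one. Then each seed almost surely pledges at most $\gamma$, since he would gain by replacing larger pledges with zero. Also $\E\,u_i\le\gamma$. If $i$ plays $(z,\emptyset)$, the mechanism sees a profile of Step~1 and pays him more than $\gamma$. This is a contradiction. \qed
\end{proof}

\section{Embedding Referrals in a Provision Lottery: REPP-L}\label{sec:L}
Cash attracts an agent who cares little for the project. A chance of getting the project is worth an amount proportional to his value, and so gives him no reason to block it. REPP-L pays its bonus in this form.

Fix $B>0$ and $\delta\ge0$, and put $H=h^0+B$ and $\varepsilon=B/(2H)$. For integers $k\ge0$ and reals $z\ge0$ define
\begin{align*}
s_k(z)&=\varepsilon\Big(1-\frac1{1+k+z/H}\Big),\\
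G_k(z)&=\begin{cases}1-\exp\big(-(k(z-H)^+/\delta)^2\big)&\text{if }\delta>0,\\ \mathcal I_{z\ge H}&\text{if }\delta=0,\end{cases}\\
F_k(z)&=1-(1-s_k(z))(1-G_k(z)).
\end{align*}
All three functions are nondecreasing in $k$ and $z$, and $s_k(z)$ is strictly increasing in both. Also $s_k\le F_k$ and $s_k<\varepsilon$. The mechanism is as follows.
\begin{enumerate}
\item Once the pledges are in, draw a provision point with distribution function $G_k$. It equals $H$ plus a noise term of order $\delta/k$. Build the project if $\chi$ reaches it.
\item Otherwise hold a lottery, and build the project with probability $s_k(\chi)$.
\item If the project is not built, nobody pays. If it is built, each $i\in A$ pays his pledge less a rebate,
\[
p_i=x_i-\frac1{F_k(\chi)}\int_{\chi-x_i}^{\chi}s_k(z)\,dz .
\]
The sponsor covers any shortfall from $h^0$ and keeps any excess.
\end{enumerate}
The project is built with probability $F_k(\chi)$. Hence each $i\in A$ has utility $v_i(x_i,\chi-x_i,k)$, where
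\begin{equation}\label{eq:v}
v_i(x,y,k)=(\theta_i-x)F_k(x+y)+\int_y^{x+y}s_k(z)\,dz .
\end{equation}

\subsection{Impact of the Lottery on the Sponsor and on Referrals}
\begin{lemma}\label{lem:budget}
At every profile, $0\le p_i\le x_i$ and the expected shortfall is at most $B/2$. If $G_k(\chi)\ge1/2$, there is never a shortfall.
\end{lemma}
\begin{proof}
Write $s,F,G$ for the values at $(k,\chi)$. The rebate lies between $0$ and $x_is/F\le x_i$. Thus $\sum_ip_i\ge\chi(1-s/F)$, and
\[
F\cdot\Big(h^0-\sum_ip_i\Big)\le h^0s-(\chi-h^0)(F-s)\le h^0s\le B/2,
\]
because $F=s$ when $\chi<H$. If $G\ge1/2$, then $\chi\ge H$ and $s/F\le2\varepsilon=B/H$, so $\sum_ip_i\ge H-B=h^0$. \qed
\end{proof}
The bound holds in expectation only. When a lottery rescues a campaign with few pledges, the sponsor may have to pay as much as $h^0$.

\begin{lemma}\label{lem:mono}
(a) If $x>\theta_i$, then $v_i(x,y,k)<v_i(\theta_i,y,k)$. (b) If $x\le\theta_i$, then $v_i(x,y,k)$ is nondecreasing in $y$ and $k$. It is strictly increasing in $k$ if in addition $x>0$ or $\delta>0$.
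\end{lemma}
\begin{proof}
For (a), $v_i(x,y,k)-v_i(\theta_i,y,k)=\int_{\theta_i+y}^{x+y}\big(s_k(z)-F_k(x+y)\big)dz<0$. For (b), both terms of \eqref{eq:v} are nondecreasing in $y$ and $k$. If $x>0$, the integral is strictly increasing in $k$. If $x=0$ and $\delta>0$, then $G_k<1$, so $v_i=\theta_iF_k(y)$ is strictly increasing in $k$. \qed
\end{proof}

\subsection{Equilibrium Analysis of REPP-L}
\begin{theorem}\label{thm:L}
Let $B,\delta>0$. In every instance, REPP-L has the following properties.
\begin{enumerate}
\item[(i)] Replacing $(x_i,M_i)$ by $(\min(x_i,\theta_i),N_i)$ never lowers $u_i$, whatever the others do.
\item[(ii)] There is $\eta^*\ge0$ such that full referral with the pledges $x_i^*=(\theta_i-\eta^*)^+$ is a PSNE. In every CE, almost surely, $A=N$ and $x_i=x_i^*$ for all $i$.
\item[(iii)] If $\vartheta_N>h^0+B$, then in every CE the project is built with probability at least
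\[
1-\frac{\delta}{\vartheta_N-h^0-B}.
\]
If $\vartheta_N\ge h^0+B+2\delta$, the sponsor pays nothing in any CE.
\item[(iv)] In every CE, the expected total surplus of the agents and the sponsor is at least $(\vartheta_N-h^0)^+-B-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Step~0 shows that everyone is reached. Steps~1 and~2 construct the PSNE, and Step~3 proves uniqueness. Steps~4 and~5 give the bounds.

\step0 Extra referrals by $i$ can only enlarge $A$, and so can only raise $k$ and the total pledged by the others. Lemma~\ref{lem:mono} therefore gives (i). It also shows that the replacement is strictly profitable at every profile where $i\in A$ and either $x_i>\theta_i$ or $N_i\not\subseteq A$. In a CE such profiles have probability zero. So almost surely $A$ contains all neighbors of its members. By connectivity, $A=N$ and $x_i\le\theta_i$ for all $i$.

\step1 From now on write $s,G,F$ for $s_n,G_n,F_n$. These functions are continuously differentiable, and $F'=s'(1-G)+(1-s)G'>0$. Define
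\[
\eta(z)=\frac{F(z)-s(z)}{F'(z)}=\frac{(1-s(z))G(z)}{F'(z)} .
\]
Differentiating \eqref{eq:v} gives
\begin{equation}\label{eq:marg}
\partial_xv_i(x,y,n)=F'(x+y)\,\big(\theta_i-x-\eta(x+y)\big).
\end{equation}
The function $\eta$ is continuous and vanishes on $[0,H]$. For $z>H$ put $t=n(z-H)/\delta$ and $w=1+n+z/H$. Then
\begin{equation}\label{eq:eta}
\frac1{\eta(z)}=\frac{\varepsilon}{Hw\big((1-\varepsilon)w+\varepsilon\big)}\cdot\frac1{e^{t^2}-1}+\frac n\delta\cdot\frac{2t}{e^{t^2}-1}.
\end{equation}
Both terms are positive and decreasing in $z$; for the second, note that $(e^{t^2}-1)/t$ has a power series with nonnegative coefficients. So $\eta$ is nondecreasing.

\step2 The map $z\mapsto z-\sum_i(\theta_i-\eta(z))^+$ is continuous and strictly increasing. It is negative at $0$ and nonnegative at $\vartheta_N$. Let $\chi^*$ be its root, and put $\eta^*=\eta(\chi^*)$ and $x_i^*=(\theta_i-\eta^*)^+$, so that $\sum_ix_i^*=\chi^*$.

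For $y=\chi^*-x_i^*$, the last factor of \eqref{eq:marg} is strictly decreasing in $x$. At $x=x_i^*$ it is zero if $x_i^*>0$, and nonpositive if $x_i^*=0$. So $x_i^*$ is the best pledge under full referral. By (i), the profile is a PSNE. The same two cases show that
\begin{equation}\label{eq:vi}
(x_i^*-x)(\theta_i-x_i^*-\eta^*)\ge0\qquad\text{for all }x\ge0 .
\end{equation}

\step3 Fix a CE. For $\lambda\in(0,1)$, let agent $i$ keep his referrals and replace $x_i$ by $x_i+\lambda(x_i^*-x_i)$. His expected gain is nonpositive. Divide it by $\lambda$ and let $\lambda\to0$. By Step~0, $A=N$ and the pledges lie in a compact box, so the difference quotients are bounded. Dominated convergence and \eqref{eq:marg} give, after summing over $i$,
\begin{equation}\label{eq:ce}
\E\Big[F'(\chi)\sum_i(x_i^*-x_i)\big(\theta_i-x_i-\eta(\chi)\big)\Big]\le0 .
\end{equation}
The sum inside the expectation equals
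\[
\sum_i(x_i^*-x_i)^2+\sum_i(x_i^*-x_i)(\theta_i-x_i^*-\eta^*)+(\chi^*-\chi)\big(\eta(\chi^*)-\eta(\chi)\big).
\]
The second term is nonnegative by \eqref{eq:vi}, and the third is nonnegative by Step~1. Since $F'>0$, inequality \eqref{eq:ce} forces $x_i=x_i^*$ almost surely for all $i$. This proves (ii).

\step4 Let $\vartheta_N>H$. Then $\chi^*>H$, for otherwise $\eta^*=0$ and $\chi^*=\vartheta_N>H$. Put $t=n(\chi^*-H)/\delta$. By \eqref{eq:eta},
\[
\vartheta_N-\chi^*=\sum_i\min(\theta_i,\eta^*)\le n\eta^*\le\delta\,\frac{e^{t^2}-1}{2t}.
\]
Add $\chi^*-H\le\delta t$ and multiply by $e^{-t^2}=1-G(\chi^*)$ to get
\[
(\vartheta_N-H)\big(1-G(\chi^*)\big)\le\delta\Big(\frac{1-e^{-t^2}}{2t}+te^{-t^2}\Big)\le\delta .
\]
The last inequality uses $1-e^{-t^2}\le\min(1,t^2)\le t$ and $te^{-t^2}\le t/(1+t^2)\le1/2$. As $F\ge G$, the probability bound follows. If $\vartheta_N\ge H+2\delta$, then $G(\chi^*)\ge1/2$ and Lemma~\ref{lem:budget} applies. This proves (iii).

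\step5 The expected surplus is $F(\chi^*)(\vartheta_N-h^0)$. We bound its distance from $(\vartheta_N-h^0)^+$. If $\vartheta_N>H$, the distance is $(1-F(\chi^*))(\vartheta_N-H+B)\le\delta+B$. If $h^0\le\vartheta_N\le H$, it is at most $B$. If $\vartheta_N<h^0$, then $F(\chi^*)=s(\chi^*)<\varepsilon$, and it is at most $\varepsilon h^0\le B$. \qed
\end{proof}

\noindent\textbf{Explanation:} The lottery makes every pledge and every new referral matter, even far from the provision point. The noise settles how the cost is split: every contributor pledges his value less the same amount $\eta^*$. The noise shrinks as $1/k$, which cancels the factor $n$ in Step~4. It also lies entirely above $H$, so shrinking it can only help the project and does not discourage referrals. For a fixed instance with $\vartheta_N>H$, equation \eqref{eq:eta} shows that $\chi^*\to H$ as $\delta\to0$. Appendix~\ref{app:nec} shows that neither the sponsor nor the chance of failure can be dropped from the theorem.

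\smallskip
Unlike Theorem~\ref{thm:D}, this guarantee survives rounding and small errors.
\begin{corollary}\label{cor:stable}
Fix $B,\delta>0$, an instance and $\bar x\ge\max_i\theta_i$. Restrict pledges in REPP-L to the multiples of $\kappa$ in $[0,\bar x]$. Let $\mu_\kappa$ be any distribution on profiles under which no deviation map gains more than $\kappa$ in expectation. As $\kappa\to0$, we have $\mu_\kappa(A=N)\to1$, and the pledges converge in probability to $(x_i^*)_{i\in N}$.
\end{corollary}
\begin{proof}
The profiles with pledges in $[0,\bar x]$ form a compact space on which utilities are uniformly continuous. Let $\mu$ be any weak limit point of $\mu_\kappa$. Rounding a continuous deviation map down to the grid changes its gain by $o(1)$. So $\mu$ satisfies the CE inequality for all continuous maps with pledges in $[0,\bar x]$. Steps~0 and~3 use only such maps, so $\mu$ is concentrated on $A=N$ and $x_i=x_i^*$. This holds for every limit point, and the claim follows. \qed
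\end{proof}
In a finite game, regret matching drives the empirical distribution of play to the set of correlated equilibria almost surely \cite{HM}. On a fine grid, repeated play under this rule therefore approximates the outcome of Theorem~\ref{thm:L}, although no agent uses another's value.

\section{Embedding the Lottery in a Sequential Campaign}\label{sec:seq}
In this section $\delta=0$, so the provision point is exactly $H$. There are dates $1,\dots,T$, and agent $i$ is online at a commonly known set $O_i$ of dates. Arrival at time $a_i$, as in \cite{CGN}, corresponds to $O_i=\{a_i,\dots,T\}$. An agent is \emph{informed} at date $t$ if he is a seed or was referred before $t$. He is a \emph{mover} if he is informed, is online and has not yet acted. The movers simultaneously either wait or act, and acting means choosing $(x_i,M_i)$ once and for all. Past actions are public. After date $T$, REPP-L is applied to the set $A$ of agents who acted. Setting $x_i=0$ for the others, every agent has utility $v_i(x_i,\chi-x_i,k)$.

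Let $\omega$ be a history just before date $t$, and let $c(\omega)$ be the total pledged so far. A \emph{chain} at $\omega$ is a path $j_0,\dots,j_m$ of agents who have not acted, with $j_0$ informed, together with dates $t\le t_0<\dots<t_m$ such that $t_l\in O_{j_l}$. Let $R(\omega)$ be the set of agents who lie on a chain. Every agent who acts after $\omega$ belongs to $R(\omega)$. The schedule is \emph{adequate} if $R(\omega)=N$ at the initial history.

\subsection{Impact of a Deterministic Provision Point}
\begin{lemma}\label{lem:br}
If $\delta=0$, the unique maximizer of $v_i(\cdot,y,k)$ is $\xi_i(y)=\min(\theta_i,(H-y)^+)$. The maximum $V_i(y,k)$ is nondecreasing in $y$ and $k$. It equals $\theta_i$ if $y\ge H$, and is strictly increasing in $k$ if $y<H$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}(a), only pledges up to $\theta_i$ matter. For $x<x'\le\theta_i$, the difference $v_i(x',y,k)-v_i(x,y,k)$ equals
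\[
(\theta_i-x')\big(F_k(x'+y)-F_k(x+y)\big)+\int_{x+y}^{x'+y}\big(s_k(z)-F_k(x+y)\big)dz .
\]
If $x+y<H$, then $F_k(x+y)=s_k(x+y)$ and the difference is positive. If $x+y\ge H$, then $F_k(x+y)=1$ and it is negative. This identifies the maximizer. The other claims follow from \eqref{eq:v} and Lemma~\ref{lem:mono}(b). \qed
\end{proof}

\subsection{Equilibrium Analysis of Sequential REPP-L}
A strategy profile is \emph{sub-game perfect} if it is a Nash equilibrium after every history.
\begin{theorem}\label{thm:seq}
Let $B>0$ and $\delta=0$, and let the schedule be adequate. There is a pure sub-game perfect equilibrium in which every agent $i$ acts at his first opportunity and refers all of $N_i$. Every pure sub-game perfect equilibrium has $\chi=\min(H,\vartheta_N)$. The same holds almost surely if agents may randomize at histories with a single mover. In particular, if $\vartheta_N\ge h^0+B$, then in all these equilibria the project is built with probability one and the sponsor pays nothing.
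\end{theorem}
\begin{proof}
Consider the following property of the play after a history $\omega$:
\begin{quote}
$(\ast)$\quad Almost surely, no new pledge exceeds its maker's value, and $\chi\ge\min\big(H,\,c(\omega)+\vartheta_{R(\omega)}\big)$.
\end{quote}
Under $(\ast)$, if $c(\omega)+\vartheta_{R(\omega)}\le H$ or $\chi<H$, then every agent of $R(\omega)$ acts and pledges his value. Steps~1--3 prove $(\ast)$ for any equilibrium as in the theorem, by backward induction. Step~4 constructs an equilibrium.

At terminal histories $R(\omega)=\emptyset$ and $(\ast)$ is trivial. Fix a history $\omega$ with set of movers $Q$, and assume $(\ast)$ at all later histories.

\step1 Let $\omega'$ be the realized next history, and let $A'$ consist of $R(\omega')$ and the agents who have acted at $\omega'$. For $i\in Q$, let $\omega_i$ be the next history when $i$ plays $(0,N_i)$ and the other movers follow the equilibrium. This history is not random, by our restriction on randomization. Define $A_i$ from $\omega_i$ as $A'$ was defined from $\omega'$. We claim that
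\begin{equation}\label{eq:reach}
A\subseteq A'\subseteq A_i\ \text{ for all }i\in Q,\qquad R(\omega)\subseteq A'\cup\bigcup_{i\in Q}A_i .
\end{equation}
The first inclusion is immediate. For the second, a chain at $\omega'$ that avoids $i$ is a chain at $\omega_i$; if it contains $i$, its parts before and after $i$ are chains at $\omega_i$. For the third, take a chain at $\omega$ ending in $j$. If it contains no mover, it is a chain at $\omega'$. Otherwise let $i$ be its last mover. Then either $j=i$, or the part after $i$ is a chain at $\omega_i$.

\step2 For $i\in Q$, put $y_i=c(\omega_i)+\vartheta_{R(\omega_i)}$ and $k_i=|A_i|$. Suppose $i$ plays $(\xi_i(y_i),N_i)$ now. If $y_i\ge H$, he pledges zero, and by induction the project is funded. If $y_i<H$, then $\xi_i(y_i)+y_i\le H$, and by induction all agents of $R(\omega_i)$ act and pledge their values. In both cases he obtains $V_i(y_i,k_i)$.

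In equilibrium play, \eqref{eq:reach} and the induction hypothesis give $k\le k_i$ and $\chi-x_i\le y_i$. Hence
\begin{equation}\label{eq:sand}
u_i\le V_i(\chi-x_i,k)\le V_i(y_i,k_i).
\end{equation}
Since $i$ can secure the right-hand side, both inequalities are almost surely equalities.

\step3 The first equality in \eqref{eq:sand} gives $x_i=\xi_i(\chi-x_i)\le\theta_i$ for all $i\in Q$. With the induction hypothesis, this proves the first part of $(\ast)$.

Now suppose $\chi<H$. Then $x_i=\theta_i$ for all $i\in Q$. By induction, all agents of $R(\omega')$ pledge their values, and $A=A'$. The second equality in \eqref{eq:sand} and Lemma~\ref{lem:br} give $k=k_i$, so $A_i=A'$ for all $i\in Q$. By \eqref{eq:reach}, each agent of $R(\omega)$ lies in $Q$ or in $R(\omega')$, and so pledges his value. Thus $\chi=c(\omega)+\vartheta_{R(\omega)}$, which completes the induction.

At the initial history, $(\ast)$ gives $\min(H,\vartheta_N)\le\chi\le\vartheta_N$. Every positive pledge satisfies $x_i=\xi_i(\chi-x_i)\le H-(\chi-x_i)$, so also $\chi\le H$. Hence $\chi=\min(H,\vartheta_N)$. Lemma~\ref{lem:budget} gives the claim about the sponsor.

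\step4 At each history $\omega$, divide the amount $\min\big(\vartheta_{R(\omega)},(H-c(\omega))^+\big)$ into shares $\hat x_j\in[0,\theta_j]$ for $j\in R(\omega)$. Fill the shares of the non-movers first, and then those of the movers in a fixed order. Let each mover $i$ play $(\hat x_i,N_i)$. Then $R(\omega')=R(\omega)\setminus Q$, and
\[
c(\omega')+\vartheta_{R(\omega')}\ge c(\omega)+\sum_j\hat x_j\ge\min\big(H,\,c(\omega)+\vartheta_{R(\omega)}\big).
\]
By backward induction, this profile satisfies $(\ast)$ and every agent of $R(\omega)$ acts.

Consider a mover $i$. If $\hat x_i=0$, then $c(\omega)+\vartheta_{R(\omega)}>H$, and he gets $\theta_i$, the largest possible utility. If $\hat x_i>0$, the shares of the non-movers are full and $c(\omega')+\vartheta_{R(\omega')}\le H$. So the non-movers go on to pledge their values. Moreover $\chi=H$ or $\hat x_i=\theta_i$, so $\hat x_i=\xi_i(\chi-\hat x_i)$ and $i$ gets $V_i(\chi-\hat x_i,k)$. No deviation can raise $k$ or the total of the others, because they never pledge above their values. By Lemma~\ref{lem:br}, no deviation is profitable. \qed
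\end{proof}

\noindent\textbf{Explanation:} Early movers can shift the cost to later ones, but only as far as the later ones are willing to bear it. A prompt referral makes this group as large as possible. No early-contribution bonus is needed for the funding guarantee.

\section{Conclusion}
Referrals need not raise the value at which a project is guaranteed funding, and the guarantee need not be confined to pure equilibria. Table~\ref{tab:res} compares the results. Cash bonuses reach the optimal threshold, but only through irregular rules. A bonus paid in probability gives continuous payoffs and a unique outcome, with a loss of at most $B+\delta$ on every connected network. We have not treated costly referrals, false identities, Bayesian equilibria under private values, or randomization by simultaneous movers in the sequential game.

\begin{table}
\centering
{\small
\begin{tabular}{|l|l|l|l|}\hline
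\textbf{Mechanism}&\textbf{Condition}&\textbf{Equilibria}&\textbf{Failure probability}\\\hline
PPR \cite{Z}&$\vartheta_M\ge h^0+B$&pure Nash&$0$\\\hline
REPP-R \cite{CGN}&$\vartheta_N>h^0+B+nd\sigma$&pure Nash&see Example~\ref{ex:gate}\\\hline
REPP-D&$\vartheta_N>h^0$&all correlated&$0$\\\hline
REPP-L, $\delta>0$&$\vartheta_N>h^0+B$&all correlated&$\le\delta/(\vartheta_N-h^0-B)$\\\hline
REPP-L, $\delta=0$&$\vartheta_N\ge h^0+B$&as in Theorem~\ref{thm:seq}&$0$\\\hline
\end{tabular}}
\caption{Key results. In REPP-L the sponsor's budget holds in expectation.}
\label{tab:res}
\end{table}

\begin{thebibliography}{99}
\bibitem{AM} Abreu, D., Matsushima, H.: Virtual implementation in iteratively undominated strategies: complete information. Econometrica 60 (1992)
\bibitem{BL} Bagnoli, M., Lipman, B.: Provision of public goods: fully implementing the core through private contributions. Review of Economic Studies 56 (1989)
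\bibitem{BM} Barbieri, S., Malueg, D.: Threshold uncertainty in the private-information subscription game. Journal of Public Economics 94 (2010)
\bibitem{CTZ} Cason, T., Tabarrok, A., Zubrickas, R.: Early refund bonuses increase successful crowdfunding. Games and Economic Behavior 129 (2021)
\bibitem{PPS} Chandra, P., Gujar, S., Narahari, Y.: Crowdfunding public projects with provision point: a prediction market approach. ECAI (2016)
\bibitem{CGN} Chandra, P., Gujar, S., Narahari, Y.: Referral-embedded provision point mechanisms for crowdfunding of public projects. arXiv:1610.01768 (2016)
\bibitem{DG} Damle, S., Gujar, S.: Analyzing crowdfunding of public projects under dynamic beliefs. arXiv:2402.00454 (2024)
\bibitem{DMCG} Damle, S., Moti, M.H., Chandra, P., Gujar, S.: Designing refund bonus schemes for provision point mechanism in civic crowdfunding. arXiv:1810.11695 (2018)
\bibitem{DMCG2} Damle, S., Moti, M.H., Chandra, P., Gujar, S.: Civic crowdfunding for agents with negative valuations and agents with asymmetric beliefs. arXiv:1905.11324 (2019)
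\bibitem{DPG} Damle, S., Padala, M., Gujar, S.: Combinatorial civic crowdfunding with budgeted agents: welfare optimality at equilibrium and optimal deviation. arXiv:2211.13941 (2022)
\bibitem{HM} Hart, S., Mas-Colell, A.: A simple adaptive procedure leading to correlated equilibrium. Econometrica 68 (2000)
\bibitem{J} Jackson, M.: Implementation in undominated strategies: a look at bounded mechanisms. Review of Economic Studies 59 (1992)
\bibitem{Li} Li, B., Hao, D., Zhao, D., Zhou, T.: Mechanism design in social networks. AAAI (2017)
\bibitem{Liu} Liu, L.: Correlated equilibrium of Cournot oligopoly competition. Journal of Economic Theory 68 (1996)
\bibitem{Ma} Maskin, E.: Nash equilibrium and welfare optimality. Review of Economic Studies 66 (1999)
\bibitem{Mo} Morgan, J.: Financing public goods by means of lotteries. Review of Economic Studies 67 (2000)
\bibitem{My} Myerson, R.: Optimal auction design. Mathematics of Operations Research 6 (1981)
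\bibitem{N53} Nash, J.: Two-person cooperative games. Econometrica 21 (1953)
\bibitem{Ne} Neyman, A.: Correlated equilibrium and potential games. International Journal of Game Theory 26 (1997)
\bibitem{NR} Nitzan, S., Romano, R.: Private provision of a discrete public good with uncertain cost. Journal of Public Economics 42 (1990)
\bibitem{T} Tabarrok, A.: The private provision of public goods via dominant assurance contracts. Public Choice 96 (1998)
\bibitem{Ui} Ui, T.: Correlated equilibrium and concave games. International Journal of Game Theory 37 (2008)
\bibitem{Z} Zubrickas, R.: The provision point mechanism with refund bonuses. Journal of Public Economics 120 (2014)
\end{thebibliography}

\section{Appendix}
\subsection{A Mixed Equilibrium of PPR and REPP-R}\label{app:mixed}
In Example~\ref{ex:mixed}, let each agent pledge $2/3$ with probability $q=(1-6B)/(5-6B)$, and $1/3$ otherwise. Then $1/11\le q<1/5$. Against this strategy, a pledge $x\ge2/3$ earns $3/4-x\le1/12$, with equality at $x=2/3$. A pledge $x<1/3$ earns at most $B/2<1/12$. A pledge $x\in[1/3,2/3)$ earns
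\[
q\Big(\frac34-x\Big)+(1-q)\frac{Bx}{x+1/3}.
\]
This equals $1/12$ at $x=1/3$, and its derivative is at most $-q+3B/4<0$. So both pledges in the support are best responses. The project fails with probability $(1-q)^2>16/25$.

\subsection{The Need for a Sponsor and for a Chance of Failure}\label{app:nec}
\begin{proposition}
Consider any mechanism with utilities $\theta_iP(\psi)-\pi_i(\psi)$, where $P$ is the probability of building, $\pi_i$ is the expected payment, and $\pi_i\le0$ whenever $x_i=0$.
\begin{enumerate}
\item[(a)] Suppose $\sum_i\pi_i\ge h^0P$ at every profile. If all agents are seeds with $\theta_i\le h^0$, then zero pledges form a PSNE with $P=0$.
\item[(b)] There is no $\tau$ such that, in every instance with $\vartheta_N>\tau$, a CE exists, every CE builds the project with probability one, and all CEs have the same expected payments, with sum at least $h^0$.
\end{enumerate}
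\end{proposition}
\begin{proof}
(a) At zero pledges the hypotheses force $P=0$ and $\pi_i=0$ for all $i$. After a deviation by $i$ they force $\pi_i\ge h^0P$, so his utility is at most zero.

(b) We use Maskin's monotonicity argument \cite{Ma}. Let $N$ consist of two seeds, and take $K>\max(\tau,h^0)$. A CE at the values $(K,h^0/3)$ has $\E\,\pi_2\le h^0/3$, since agent~2 can guarantee zero. Raising $\theta_2$ to $K$ raises his utility in this CE by $K-h^0/3$, and his utility from any deviation by no more. So the same distribution is a CE at $(K,K)$. By symmetry, some CE at $(K,K)$ has $\E\,\pi_1\le h^0/3$. If the two have the same expected payments, these sum to at most $2h^0/3$, a contradiction. \qed
\end{proof}

\end{document}
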